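# A doubly nonlinear inertial system with dry friction: thresholds for the implicit Hessian-driven damping

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a Hilbert space, we study the inertial system with dry friction of Adly, Attouch and Le, for a convex function $f$ that has a minimizer and whose gradient is Lipschitz continuous on bounded sets. The viscous damping is $\alpha/s$, the friction law involves a potential $\varphi$ and two parameters $\gamma,\beta>0$, and the gradient is evaluated at $z(s)+bs\dot z(s)$. The rate $\mathcal O(1/s^2)$ for the values was known for $\varphi=r\|\cdot\|$, $\alpha>3$ and the single coefficient $b=1/(\alpha-1)$, for which the system reduces to a first-order one. We allow any dry friction potential and let $b$ vary. For $\alpha\ge3$ and even $\varphi$, we prove the rate $o(1/s^2)$ and the weak convergence of the trajectories whenever $1/(2\alpha)\le b\le 1/2$. In infinite dimension, this interval is exact if the rate is to hold for all even potentials and all $\gamma,\beta$. Below it the values can grow like $s^2$, and above it the rate $\mathcal O(1/s^2)$ fails. In the same sense, we find the exact interval for each prescribed degree of asymmetry of $\varphi$. For $\varphi=r\|\cdot\|$ with $\gamma,\beta$ fixed, still for $\alpha\ge3$ and in infinite dimension, the lower threshold is $1/(\alpha(1+\gamma\beta)^2)$ up to an absolute factor.

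Mathematics Subject Classifications: 37N40, 34G20, 46N10, 65K10, 90C25.

Key words and phrases: fast convex optimization; damped inertial dynamic; dry friction; implicit Hessian-driven damping; absolute stability; convex interpolation.

## Contents

1. Introduction
2. Study of the inertial system $(\mathrm{iDRYAD})_b$
3. A dual approach to the friction threshold
4. Fast convergence of $(\mathrm{iDRYAD})_b$
5. Optimality of the range of $b$
6. Conclusion

A. Two auxiliary lemmas

## 1 Introduction

Damped inertial dynamics are the continuous counterparts of accelerated gradient methods. One way to produce them, due to Attouch, Boţ and Nguyen [7], is to rescale time in a first-order equation and then to average its trajectories. Adly, Attouch and Le [5] applied this procedure to a doubly nonlinear equation with dry friction. The resulting second-order system, called (iDRYAD), has a Hessian-driven damping whose coefficient is dictated by the viscous one. If this coefficient is changed, however slightly, the reduction to first order is lost. Since the friction law makes the force nonconservative, the usual mechanical energy is no longer known to decrease either. In this paper we determine how far the coefficient can be moved.

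Let $\mathcal H$ be a real Hilbert space. For $s\ge s_0>0$ we consider

$$
(\mathrm{iDRYAD})_b\qquad \ddot z(s)+\frac\alpha s\dot z(s)+\frac{\gamma\beta+1}{\gamma}\nabla f(y(s))+\frac1\gamma\nabla\varphi_{\frac1\gamma}\Big(-\frac1\gamma\nabla f(y(s))\Big)=0,
$$

where $y(s)=z(s)+bs\dot z(s)$ and $\varphi_\lambda$ is the Moreau envelope of $\varphi$ of index $\lambda$. If $\varphi$ is positively homogeneous, then $\nabla\varphi_\lambda(\lambda x)=\operatorname{proj}_{\partial\varphi(0)}(x)$ for every $\lambda>0$. So the choice $\varphi=r\|\cdot\|$, $b=1/(\alpha-1)$ gives exactly (iDRYAD).

The standing assumptions are

$$
\begin{cases}
f:\mathcal H\to\mathbb R \text{ is } C^1 \text{ and bounded below, and } \nabla f \text{ is Lipschitz on bounded sets};\\
\alpha>1,\quad b\ge0,\quad \gamma>0,\quad\beta>0;\\
(\mathrm{DF})_r:\ \varphi:\mathcal H\to\mathbb R \text{ is convex and continuous},\ \varphi(0)=0,\ \varphi\ge r\|\cdot\| \text{ with } r>0;\\
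(\mathrm S)_\sigma:\ \varphi(-\sigma v)\le\varphi(v) \text{ for all } v\in\mathcal H, \text{ with } \sigma\in[0,1].
\end{cases}
$$

The number $\sigma$ measures the symmetry of the friction. Condition $(\mathrm S)_1$ says that $\varphi$ is even, and $(\mathrm S)_0$ always holds. The value $\beta=0$ must be excluded if trajectories are to reach minimizers, since every point with $\|\nabla f\|\le r$ is then an equilibrium.

Let $f$ be convex with $\operatorname{argmin}f\ne\emptyset$. For $\varphi=r\|\cdot\|$, $b=1/(\alpha-1)$ and $\alpha>3$, the main theorem of Adly, Attouch and Le [5, Theorem 4.1] gives

$$
f(z(s))-\min f=\mathcal O(1/s^2),\qquad \|\nabla f(z(s))\|=\mathcal O(1/s),\qquad \int_{s_0}^\infty s^3\|\nabla f(y(s))\|^2ds<\infty .
$$

It also gives the weak convergence of $z(s)$ to a minimizer, for $\alpha>1$. For $\alpha\ge3$ our results are as follows.

- All these conclusions hold, with $o$ in place of $\mathcal O$, for every potential satisfying $(\mathrm{DF})_r$ and $(\mathrm S)_\sigma$, provided
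$$
\frac1{\alpha-1+\sigma(\alpha+1)}\le b\le\frac12. \tag{1.1}
$$
- In infinite dimension, (1.1) is necessary for the rate $\mathcal O(1/s^2)$ to hold for all such potentials and all $\gamma,\beta$. Thus the lower threshold is $1/(2\alpha)$ for even potentials. The coefficient $1/(\alpha-1)$ of [5] is the smallest one that works for every dry friction potential.
- For $\varphi=r\|\cdot\|$ and fixed $\gamma,\beta,r$, the conclusions hold when $\frac1{\alpha(1+\gamma\beta)^2}\le b\le\frac12$. In infinite dimension they all fail when $b\le\frac{c_0}{\alpha(1+\gamma\beta)^2}$, where $c_0>0$ is an absolute constant.

The convergence theorem also covers part of the range $1<\alpha<3$, and it contains all of [5, Theorem 4.1].

### 1.1 Some background

#### 1.1.1 Viscous friction

With no dry friction and $b=0$, the system is that of Su, Boyd and Candès [17], whose values decay like $\mathcal O(1/s^2)$ for $\alpha\ge3$. For $\alpha>3$, weak convergence was proved in [8] and the rate $o(1/s^2)$ in [15]. The positive lower bound in (1.1) is therefore caused by the dry friction.

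#### 1.1.2 Dry friction

Finite-time stabilization by dry friction was studied by Adly, Attouch and Cabot [4], and the class $(\mathrm{DF})_r$ is taken from Adly and Attouch [2]. Time scaling and averaging were applied to the case $\beta=0$ in [3] and to the case $\beta>0$ in [5].

More recently, Adly [1] combined dry friction with implicit Hessian-driven damping, using an energy that contains both $f(y)$ and the friction potential of the velocity. There the coefficients are constant, the friction acts on the velocity alone, and the limit is an approximate critical point.

#### 1.1.3 Hessian-driven damping

The implicit form of this damping is due to Alecsa, László and Pinţa [6]. Perturbed and stochastic versions appear in [9, 14]. With no dry friction and $b=1/(\alpha-1)$, it is proved in [7, Theorem 2] that $\|\nabla f(y(s))\|=o(1/s^2)$ for $\alpha>1$ and that $f(z(s))-\min f=o(1/s^2)$ for $\alpha>3$.

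We therefore do not claim the passage from $\mathcal O$ to $o$ as new in itself. The Lyapunov function of Section 4 is also of a familiar type [6, 9, 17]. Our contribution is the range of $b$ for which the nonlinear friction switches off, and the optimality of the interval (1.1).

#### 1.1.4 Absolute stability and interpolation

The two energies of Section 2 adapt ideas from control theory. The first corresponds to a Zames–Falb multiplier [20]; see [16] for gradient nonlinearities and [12] for asymmetric ones. The second corresponds to the circle criterion [19].

The counterexamples of Sections 5.1 and 5.2 use smooth convex interpolation in the manner of [10, 18]. The one of Section 5.3 uses Huber functions, which are known to be unfavorable to averaging [13].

### 1.2 Contents

Section 2 proves global existence and an energy estimate, without convexity. Section 3 uses a dual energy to show that, for convex $f$, the gradient falls below the friction threshold in finite time. Section 4 contains the convergence theorem, and Section 5 the three counterexamples. Two auxiliary lemmas are proved in the appendix.

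## 2 Study of the inertial system $(\mathrm{iDRYAD})_b$

### 2.1 The friction law and its potentials

Set
$$
T(g)=\beta g-\operatorname{prox}_{\frac1\gamma\varphi}\Big(-\frac g\gamma\Big),\qquad L=\beta+\frac1\gamma .
$$
The system then reads
$$
\ddot z+\frac\alpha s\dot z+T(\nabla f(y))=0. \tag{2.1}
$$
Following [5], put $\Psi=\frac\gamma2\|\cdot\|^2+\varphi$, and define
$$
G(g)=\frac\beta2\|g\|^2+\Psi^*(-g),\qquad H=G^*.
$$
We use the standard facts of convex analysis found in [11].

**Lemma 2.1** *The following properties hold.*

*(i) $T=\nabla G$ is $L$-Lipschitz and $\beta$-strongly monotone, and $\frac\beta2\|g\|^2\le G(g)\le\frac L2\|g\|^2$. Moreover $T(g)=\beta g$ when $\|g\|\le r$.*

*(ii) $H$ is $C^1$ and $\frac1L$-strongly convex, $\nabla H=T^{-1}$, and $H(w)\ge\frac1{2L}\|w\|^2$. For $-1\le\eta\le\sigma$ we have $H(-\eta w)\le H(w)$.*

*(iii) $\|\sqrt{\beta L}\,g-T(g)\|^2\le(\sqrt L-\sqrt\beta)^2\langle g,T(g)\rangle$.*

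**Proof.** The map $\nabla\Psi^*(x)=\operatorname{prox}_{\varphi/\gamma}(x/\gamma)$ is $\gamma$-cocoercive. It vanishes for $\|x\|\le r$, because such points belong to $\partial\varphi(0)$. Together with $\Psi^*(0)=0$, this gives (i). The first part of (ii) follows by conjugation.

Next,
$$
H(w)=\min_{e\in\mathcal H}\Big\{\frac1{2\beta}\|w-e\|^2+\Psi(-e)\Big\}.
$$
The convex function $\eta\mapsto\Psi(-\eta v)$ is at most $\Psi(v)$ at $\eta=-1$ and at $\eta=\sigma$, hence in between. If $e$ is optimal for $w$, testing the formula for $H(-\eta w)$ with $-\eta e$ completes the proof of (ii).

Finally, for $w=T(g)$, cocoercivity gives $\langle w-\beta g,Lg-w\rangle\ge0$, that is,
$$
\|w\|^2+\beta L\|g\|^2\le(\beta+L)\langle g,w\rangle.
$$
Subtracting $2\sqrt{\beta L}\langle g,w\rangle$ from both sides gives (iii). ■

### 2.2 Wellposedness and energy estimates: $f$ not necessarily convex

We use the logarithmic time $t=\ln s$. Along trajectories, a prime denotes $d/dt=s\,d/ds$, and the spaces $L^1$, $L^2$ refer to the measure $dt=ds/s$. Set
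$$
a=\alpha-1,\qquad A=\alpha+1,\qquad c=1-ab,
$$
$$
g=\nabla f(y),\qquad w=T(g),\qquad m=-\frac{A}{s}\dot z .
$$
Equation (2.1) is equivalent to the first two of the following relations, and these imply the third:
$$
z'=-\frac{s^2}{A}m,\qquad m'=A(w-m),\qquad y'=-s^2\Big(bw+\frac cAm\Big). \tag{2.2}
$$
For $b>0$ we write
$$
\eta=\frac{c}{Ab},\qquad\text{so that}\qquad \eta>-1\quad\text{and}\quad y'=-bs^2(w+\eta m).
$$
The case treated in [5] is $\eta=0$, where the equation for $y$ is closed. Our condition on $b$ is
$$
(\mathrm B)\qquad b\ge\frac1{\alpha-1+\sigma_*(\alpha+1)},\qquad \sigma_*=\max\{\sigma,\ 16\gamma\beta(1+\gamma\beta)\}.
$$
It is equivalent to $b>0$ and $\eta\le\sigma_*$.

Assume (B). The Cauchy–Lipschitz theorem gives a unique maximal solution. Along it, the function $\mathcal F=s^{-2}(f(y)-\inf f)\ge0$ satisfies
$$
\mathcal F'=-2\mathcal F-b\langle g,w+\eta m\rangle .
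$$
At least one of the following two cases applies.

*Case $\eta\le\sigma$.* Set $W=\mathcal F+\frac bAH(m)$. Since $g=\nabla H(w)$,
$$
W'=-2\mathcal F-b\big[\langle\nabla H(w),w+\eta m\rangle+\langle\nabla H(m),m-w\rangle\big].
$$
By strong convexity,
$$
\begin{aligned}
\langle\nabla H(w),w+\eta m\rangle&\ge H(w)-H(-\eta m)+\tfrac1{2L}\|w+\eta m\|^2,\\
\langle\nabla H(m),m-w\rangle&\ge H(m)-H(w)+\tfrac1{2L}\|w-m\|^2 .
\end{aligned}
$$
Adding these and using $H(-\eta m)\le H(m)$, we obtain
$$
W'\le-\frac b{2L}\big(\|w+\eta m\|^2+\|w-m\|^2\big).
$$
Since $\eta\ne-1$, the sum in parentheses dominates a positive multiple of $\|w\|^2+\|m\|^2$.

*Case $0<\eta\le16\gamma\beta(1+\gamma\beta)$.* Set $\ell=\sqrt{\beta L}$ and $W=\mathcal F+\frac{b\eta}{2A\ell}\|m\|^2$. Then
$$
W'=-2\mathcal F-b\Big[\langle g,w\rangle+\frac\eta\ell\langle\ell g-w,m\rangle+\frac\eta\ell\|m\|^2\Big].
$$
Put $P=\langle g,w\rangle^{1/2}$. By Lemma 2.1(iii), the bracket is at least
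$$
P^2-\frac\eta\ell(\sqrt L-\sqrt\beta)P\|m\|+\frac\eta\ell\|m\|^2 .
$$
This quadratic form in $(P,\|m\|)$ is positive definite. Indeed $\eta\le16\gamma^2\ell^2$, so
$$
\eta(\sqrt L-\sqrt\beta)^2=\frac{\eta}{\gamma^2(\sqrt L+\sqrt\beta)^2}<\frac{\eta}{4\gamma^2\ell}\le4\ell .
$$

In both cases, since $\langle g,w\rangle\ge\beta\|g\|^2$, there is $\kappa>0$ such that
$$
W\ge\kappa\|m\|^2,\qquad W'\le-\kappa\big(\|g\|^2+\|m\|^2\big).
$$
Hence $\dot z(s)/s$ is bounded, which excludes blow-up in finite time. Integrating the second inequality gives the following statement.

**Theorem 2.1** *Assume (B). For all Cauchy data $(z(s_0),\dot z(s_0))\in\mathcal H^2$, the system $(\mathrm{iDRYAD})_b$ has a unique solution on $[s_0,\infty)$, and*
$$
\int_{s_0}^\infty\Big(\|\nabla f(y(s))\|^2+\frac{\|\dot z(s)\|^2}{s^2}\Big)\frac{ds}s<\infty .
$$

## 3 A dual approach to the friction threshold

When $\eta=0$ and $f$ is convex, the dual potential $G(g)$ is nonincreasing. This is the key point in the proof of [5, Theorem 3.1]. For $\eta\neq0$ we correct it by a cross term and consider
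$$
Q=G(g)+\eta\langle g,m\rangle .
$$

**Theorem 3.1** *Assume (B), and let $f$ be convex. Along every trajectory,*
$$
Q'\le\eta A\langle g,w-m\rangle\quad\text{almost everywhere}, \tag{3.1}
$$
*and $\nabla f(y(s))\to0$. Consequently there is $s_1\ge s_0$ such that*
$$
\ddot z+\frac\alpha s\dot z+\beta\nabla f(z+bs\dot z)=0\qquad\text{for } s\ge s_1. \tag{3.2}
$$

**Proof.** The curve $g=\nabla f(y)$ is locally Lipschitz, hence differentiable almost everywhere. The monotonicity of $\nabla f$ gives $\langle g',y'\rangle\ge0$, that is, $\langle g',w+\eta m\rangle\le0$. Since
$$
Q'=\langle g',w+\eta m\rangle+\eta\langle g,m'\rangle,
$$
we obtain (3.1).

By Theorem 2.1 and (2.2), the curves $g,w,m,m'$ belong to $L^2$. Lemma A.1 therefore applies to $\|m\|^2$ and to $Q$, and both tend to zero. The inequality
$$
\frac\beta2\|g\|^2\le Q+|\eta|\,\|g\|\,\|m\| \tag{3.3}
$$
now gives $g\to0$. For large $s$ we thus have $\|g\|\le r$ and $T(g)=\beta g$. ■

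## 4 Fast convergence of $(\mathrm{iDRYAD})_b$

**Theorem 4.1** *Let $f$ be convex with $\operatorname{argmin}f\neq\emptyset$. Assume (B) and*
$$
b>\frac{3-\alpha}{2(\alpha-1)}, \tag{4.1}
$$
*which is automatic when $\alpha\ge3$. Then every trajectory of $(\mathrm{iDRYAD})_b$ has the following properties.*

*(i) $\displaystyle\int_{s_0}^\infty\Big(s^3\|\nabla f(y(s))\|^2+s\|\dot z(s)\|^2+s\big(f(y(s))-\min f\big)\Big)ds<\infty$.*

*(ii) $f(y(s))-\min f=o(1/s^2)$, $\ \|\nabla f(y(s))\|=o(1/s^2)$ and $\|\dot z(s)\|=o(1/s)$.*

*(iii) $z(s)$ converges weakly to a minimizer of $f$.*

*(iv) If moreover $b\le\frac12$, then $f(z(s))-\min f=o(1/s^2)$ and $\|\nabla f(z(s))\|=o(1/s)$.*

**Proof.** We work on $[s_1,\infty)$, where (3.2) holds. Fix $x_*\in\operatorname{argmin}f$ and set
$$
v=s\dot z,\qquad \xi=a(z-x_*)+v,\qquad \mathbf g=\beta s^2g,\qquad \mathbf F=\beta s^2(f(y)-\min f).
$$
Then $\xi=a(y-x_*)+cv$, and
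$$
v'=-av-\mathbf g,\qquad \xi'=-\mathbf g,\qquad \mathbf F'=2\mathbf F+c\langle\mathbf g,v\rangle-b\|\mathbf g\|^2. \tag{4.2}
$$

(i) Condition (4.1) means $a>2c$. Choose $\nu>2$ with $d:=a-\nu c>0$, and define
$$
\mathcal E=\mathbf F+\frac\nu{2a}\|\xi\|^2+\frac12\Big(ab+\frac da\Big)\|v\|^2\ge0 .
$$
In $\mathcal E'$, after substituting $\xi=a(y-x_*)+cv$, the coefficient of $\langle\mathbf g,v\rangle$ is $c-\frac{\nu c}a-ab-\frac da=-2ab$. Hence
$$
\mathcal E'=2\mathbf F-\nu\langle\mathbf g,y-x_*\rangle-b\|\mathbf g+av\|^2-d\|v\|^2 .
$$
By convexity, $\langle\mathbf g,y-x_*\rangle\ge\mathbf F$, so
$$
\mathcal E'+(\nu-2)\mathbf F+b\|\mathbf g+av\|^2+d\|v\|^2\le0 .
$$
Thus $\mathcal E$ converges, $\mathbf F\in L^1$, and $v,\mathbf g\in L^2$. This is (i).

(ii) By (4.2), $\mathbf F'$ and $(\|v\|^2)'$ belong to $L^1$. Lemma A.1 gives $\mathbf F\to0$ and $v\to0$.

The curves $s^2g$, $s^2w=\mathbf g$ and $s^2m=-Av$ belong to $L^2$. Hence $s^4Q\in L^1$, and (3.1) gives
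$$
(s^4Q)'\le4s^4Q+\eta A\langle s^2g,s^2w-s^2m\rangle\in L^1 .
$$
So $s^4Q\to0$. Multiplying (3.3) by $s^4$ and using $s^2m\to0$, we get $s^2g\to0$.

(iii) Since $\mathcal E$ converges while $\mathbf F$ and $v$ tend to zero, $\|z(s)-x_*\|$ converges for each minimizer $x_*$. Also $y-z=bv\to0$ and $f(y)\to\min f$. By weak lower semicontinuity, every weak sequential cluster point of $z$ is a minimizer. Opial's lemma gives (iii).

(iv) Choose $R$ such that $z$ and $y$ stay in the ball $B(x_*,R)$. Let $\Lambda>0$ be a Lipschitz constant of $\nabla f$ on $B(x_*,2R)$. For $x\in B(x_*,R)$, the point $x-\nabla f(x)/\Lambda$ lies in $B(x_*,2R)$, so the descent lemma gives
$$
\|\nabla f(x)\|^2\le2\Lambda\big(f(x)-\min f\big). \tag{4.3}
$$

Fix $s_2\ge s_1$. Integrating $z+bs\dot z=y$, we find for $s\ge s_2$
$$
z(s)=\Big(\frac{s_2}s\Big)^{1/b}z(s_2)+\int_{s_2}^s\frac{u^{1/b-1}}{b\,s^{1/b}}\,y(u)\,du .
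$$
Let $\bar z(s)$ be the same convex combination with $x_*$ in place of $z(s_2)$. Since $1/b\ge2$, we have $\|z(s)-\bar z(s)\|=\mathcal O(s^{-2})$, and Jensen's inequality gives
$$
s^2\big(f(\bar z(s))-\min f\big)\le\frac1b\int_{s_2}^\infty u\big(f(y(u))-\min f\big)du=:\varepsilon(s_2).
$$
By (4.3), $\|\nabla f(\bar z(s))\|=\mathcal O(1/s)$. The descent lemma then gives $f(z(s))\le f(\bar z(s))+\mathcal O(s^{-3})$. Therefore
$$
\limsup_{s\to\infty}s^2\big(f(z(s))-\min f\big)\le\varepsilon(s_2).
$$
By (i), the right side tends to zero as $s_2\to\infty$. The gradient estimate follows from (4.3). ■

**Remark 4.1** The value $b=1/(\alpha-1)$ satisfies (B) and (4.1) for every $\alpha>1$, and it is at most $1/2$ when $\alpha\ge3$. So Theorem 4.1 contains [5, Theorem 4.1]. For even $\varphi$ and $b=1/2$, all four conclusions hold as soon as $\alpha>2$.

## 5 Optimality of the range of $b$

In this section $\mathcal H$ is separable and infinite dimensional, and we identify it with $L^2(\mathbb R)$ or $\ell^2$. We take $s_0=1$. The substitution $z\mapsto s_0^2z(\cdot/s_0)$, $f\mapsto s_0^2f(\cdot/s_0^2)$ gives any other initial time.

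We say that the system *has a runaway trajectory* if there exist a convex function $f$ with globally Lipschitz gradient and a unique minimizer, a solution $z$ on $[1,\infty)$, and $\kappa>0$ such that, for all large $s$,
$$
\|z(s)\|\ge\kappa s^2,\qquad f(z(s))-\min f\ge\kappa s^2,\qquad \|\nabla f(z(s))\|\ge\kappa,\qquad\|\nabla f(y(s))\|\ge\kappa .
$$
Such a trajectory violates all four conclusions of [5, Theorem 4.1].

To build one, we first construct curves $z$ and $g$ with $\ddot z+\frac\alpha s\dot z+T(g)=0$. Lemma A.2 then provides $f$ with $\nabla f(y)=g$.

### 5.1 Insufficient damping: the class $(\mathrm S)_\sigma$

**Theorem 5.1** *Let $\alpha>1$, $\sigma\in[0,1]$ and $0\le b<\frac1{\alpha-1+\sigma(\alpha+1)}$. There is a positively homogeneous potential $\varphi$, satisfying $(\mathrm S)_\sigma$ and $(\mathrm{DF})_r$ for some $r>0$, such that $(\mathrm{iDRYAD})_b$ has a runaway trajectory whenever $\gamma\beta$ is small enough.*

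**Proof.** The hypothesis means $c>\sigma Ab$. If $\sigma=0$, we replace it by a small positive number for which this still holds. Put $\vartheta=1/\sigma\ge1$, so that $\vartheta c/A>b$.

The trajectory will be a travelling wave in $L^2(\mathbb R)$. For a profile $U\in L^2(\mathbb R)$ write
$$
U_t=U(t-\cdot),\qquad MU(x)=A\int_0^\infty e^{-A\tau}U(x-\tau)\,d\tau .
$$

*Step 1: the profiles.* Choose $\Omega\in C_c^\infty((0,\varepsilon))$ with $\Omega\ge0$ and $\int\Omega=1$. Set
$$
N=b\,\Omega+\frac cAM\Omega .
$$
Then $N\in L^1(\mathbb R)\cap L^2(\mathbb R)$ is nonnegative, and positive on $[\varepsilon,\infty)$. Moreover $M\Omega$ is supported in $[0,\infty)$, with $0\le M\Omega\le A$ and $\int M\Omega=1$.

Let $\Gamma^\infty$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,\varepsilon]$ and to $\vartheta$ on $[2\varepsilon,\infty)$. The $C^1$ function
$$
K^\infty(h)=\int\Gamma^\infty(x-h)N(x)\,dx
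$$
is nonincreasing and has a negative derivative at $0$. Furthermore
$$
K^\infty(0)\ge-b+\frac cA\big(\vartheta-2\varepsilon A(1+\vartheta)\big).
$$
We fix $\varepsilon$ so small that $K^\infty(0)>0$. We also fix $h_0\in(0,1)$ and $\kappa_0>0$ such that $dK^\infty/dh\le-2\kappa_0$ on $[-h_0,h_0]$.

Let $\chi\in C_c^\infty(\mathbb R)$ take values in $[0,1]$ and equal $1$ on $[-1,1]$. For $n\ge2\varepsilon$ and $\lambda=\sqrt{\gamma\beta}$, define
$$
\Gamma=\chi(\cdot/n)\,\Gamma^\infty,\qquad \mathsf G=\Gamma-\lambda\Omega,\qquad \mathsf N=\Big(bI+\frac cAM\Big)(\Omega-\lambda\mathsf G),
$$
$$
K(h)=\int\mathsf G(x-h)\mathsf N(x)\,dx,\qquad \Delta(\tau)=\int_0^\tau e^{2h}\big(K(0)-K(h)\big)dh .
$$
We claim that, for $n$ large and then $\lambda$ small, there is $\kappa>0$ with
$$
K(0)>0,\qquad \Delta(\tau)\ge\kappa\min\{1,\tau^2\}\quad\text{for all }\tau\in\mathbb R. \tag{5.1}
$$

Let $K^n$ denote $K$ for $\lambda=0$. The functions $K^n$ are uniformly bounded and converge to $K^\infty$ in $C^1_{\rm loc}$. They also satisfy $K^n(h)\le\vartheta\int_h^\infty N$, and this bound tends to zero as $h\to+\infty$. For fixed $n$, the Cauchy–Schwarz inequality shows that $K\to K^n$ as $\lambda\to0$, uniformly on $\mathbb R$ and together with the first derivative. We can therefore arrange that
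$$
K(0)>0,\qquad \frac{dK}{dh}\le-\kappa_0\ \text{ on }[-h_0,h_0],\qquad K(h)\le K(0)\ \text{ for } h\ge h_0 .
$$
This proves (5.1) for $\tau\ge-h_0$.

For $\tau\le-h_0$, the function $\Delta^\infty$ built from $K^\infty$ satisfies $\Delta^\infty(\tau)\ge\Delta^\infty(-h_0)>0$, by monotonicity. Moreover
$$
|\Delta(\tau)-\Delta^\infty(\tau)|\le\int_{-\infty}^0e^{2h}\big(|K-K^\infty|(h)+|K-K^\infty|(0)\big)dh,
$$
and dominated convergence makes the right side as small as we wish. This proves the claim.

*Step 2: the friction.* Define
$$
C=\{q\in\mathcal H:\ \|q\|\le\|\Gamma\|,\ \ -1\le\langle q,\Omega_t\rangle\le\vartheta\ \text{ for all } t\in\mathbb R\},\qquad \varphi(v)=\sup_{q\in C}\langle-q,v\rangle .
$$
The set $C$ is closed, convex and bounded. It contains a ball centered at $0$, and $-\sigma C\subset C$. Hence $\varphi$ satisfies $(\mathrm{DF})_r$ for some $r>0$, as well as $(\mathrm S)_\sigma$. It does not depend on $\gamma$ or $\beta$, and
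$$
T(g)=\beta g+\frac1\gamma\big(g-\operatorname{proj}_Cg\big).
$$

Since $-1\le\Gamma\le\vartheta$, each $\Gamma_t$ lies in $C$. Since $\langle\Gamma_t,\Omega_t\rangle=-1$, the vector $-\Omega_t$ is an outer normal to $C$ at $\Gamma_t$. So $g(t):=\mathsf G_t$ projects onto $\Gamma_t$, and
$$
w(t):=T(g(t))=-\frac\lambda\gamma(\Omega-\lambda\mathsf G)_t .
$$

*Step 3: the trajectory and the objective.* For $t\in\mathbb R$ set
$$
m(t)=A\int_0^\infty e^{-A\tau}w(t-\tau)\,d\tau,\qquad z(t)=-\frac1A\int_{-\infty}^te^{2\tau}m(\tau)\,d\tau,\qquad y=z+bz'.
$$
These curves satisfy (2.2) with $s=e^t$. In particular $y'(t)=\frac\lambda\gamma e^{2t}\mathsf N_t$, so
$$
\langle g(u),y'(u+h)\rangle=\frac\lambda\gamma e^{2(u+h)}K(h).
$$
With $F(t)=\frac\lambda{2\gamma}K(0)e^{2t}$, integration gives
$$
F(t)-F(u)-\langle g(u),y(t)-y(u)\rangle=\frac\lambda\gamma e^{2u}\Delta(t-u). \tag{5.2}
$$
By translation invariance, $\|y(t)\|=e^{2t}\|y(0)\|$ and $\|z(t)\|=e^{2t}\|z(0)\|$. Neither norm vanishes, because $K(0)\ne0$.

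We check the hypotheses of Lemma A.2 on $[0,\infty)$. The curve $g$ is bounded and Lipschitz. Condition (a) follows from (5.1) and (5.2). Condition (b) follows by letting $t\to-\infty$ in (5.2). Condition (c) holds because $K(0)>0$.

The lemma yields $f$ with $\nabla f(y(t))=g(t)$. So $z$, viewed as a function of $s=e^t$, solves the system. Both $\|z\|$ and $\|y\|$ are positive multiples of $s^2$, and (A.1) shows that $z$ is a runaway trajectory. ■

### 5.2 Insufficient damping: the potential $r\|\cdot\|$

**Theorem 5.2** *There is an absolute constant $c_0>0$ with the following property. Let $\varphi=r\|\cdot\|$, and let $\alpha>1$ and $\gamma,\beta,r>0$ be arbitrary. If*
$$
0\le b\le\frac{c_0}{\alpha(1+\gamma\beta)^2},
$$
*then $(\mathrm{iDRYAD})_b$ has a runaway trajectory.*

**Proof.** Here $T(g)=Lg-\frac r\gamma\frac g{\|g\|}$ for $\|g\|\ge r$. With $\delta=\frac1{2(1+\gamma\beta)}\in(0,\frac12)$, this gives
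$$
T\Big(2r\Big(1+\frac\delta{\|u\|}\Big)u\Big)=2rL\,u\qquad\text{whenever }\|u\|\ge\tfrac12. \tag{5.3}
$$
We modulate the speed and the curvature of a helix in $L^2(\mathbb R)$ out of phase, so that this nonlinear law supplies energy over each period.

Fix $\Phi\in C_c^\infty(\mathbb R)$ whose spatial derivatives satisfy $\|\Phi'\|^2=\frac12$ and $\|\Phi''\|=1$. Let $\varepsilon_0>0$ be a small constant, to be chosen in terms of $\Phi$ only. Set
$$
c_0=\frac{\varepsilon_0^6}{8},\qquad \mu=\frac{\delta\varepsilon_0^3}{A}.
$$
Since $A\le2\alpha$, we have
$$
\mu A=\delta\varepsilon_0^3,\qquad \frac b\mu\le\delta\varepsilon_0^3,\qquad c>0. \tag{5.4}
$$
All the $\mathcal O$-constants below depend only on $\Phi$.

*Step 1: the curves.* Write $\partial=d/d\theta$. For $\varepsilon\in[0,\varepsilon_0]$ and $\theta\in\mathbb R$, define
$$
X(\theta)=(1+\varepsilon\cos\theta)\,\Phi(\cdot-\theta-\varepsilon\cos\theta),
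$$
$$
P=\partial X+2\mu X,\qquad \hat w=-\partial P-\mu AP,\qquad \hat g=\Big(1+\frac\delta{\|\hat w\|}\Big)\hat w,
$$
$$
Y=X+\frac b\mu P,\qquad N=\partial Y+2\mu Y=cP-\frac b\mu\hat w .
$$
Uniformly in $\theta$, we have $\|\hat w\|=1+\mathcal O(\varepsilon_0)$ and
$$
\begin{aligned}
Y&=\Phi(\cdot-\theta)+\mathcal O(\varepsilon_0),&\qquad N&=-\Phi'(\cdot-\theta)+\mathcal O(\varepsilon_0),\\
\hat g&=-(1+\delta)\Phi''(\cdot-\theta)+\mathcal O(\varepsilon_0),&\qquad \partial\hat g&=(1+\delta)\Phi'''(\cdot-\theta)+\mathcal O(\varepsilon_0).
\end{aligned} \tag{5.5}
$$

Put $s=e^{\mu\theta}$, $\rho=2rL\mu^2$ and $z(s)=\rho s^2X(\theta)$. Then $\dot z=2rL\mu sP$. By (5.3),
$$
\ddot z+\frac\alpha s\dot z=-2rL\hat w=-T(2r\hat g),\qquad z+bs\dot z=\rho e^{2\mu\theta}Y. \tag{5.6}
$$

*Step 2: the energy balance.* The function $p=\langle\hat g,N\rangle$ is $2\pi$-periodic. Denote its mean by $\bar p(\varepsilon)$. By (5.4),
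$$
p=-\Big(1+\frac\delta{\|\partial^2X\|}\Big)\langle\partial^2X,\partial X\rangle+\mathcal O(\delta\varepsilon_0^3). \tag{5.7}
$$
Up to a common translation, and with errors $\mathcal O(\varepsilon^2)$,
$$
\begin{aligned}
\partial X&=-\varepsilon\sin\theta\,\Phi-(1+\varepsilon\cos\theta-\varepsilon\sin\theta)\Phi',\\
\partial^2X&=-\varepsilon\cos\theta\,\Phi+\varepsilon(2\sin\theta+\cos\theta)\Phi'+(1+\varepsilon\cos\theta-2\varepsilon\sin\theta)\Phi''.
\end{aligned}
$$
Using $\langle\Phi,\Phi'\rangle=\langle\Phi',\Phi''\rangle=0$ and $\langle\Phi,\Phi''\rangle=-\frac12$, we obtain
$$
\langle\partial^2X,\partial X\rangle=-\frac\varepsilon2(\sin\theta+\cos\theta)+\mathcal O(\varepsilon^2),
$$
$$
\frac1{\|\partial^2X\|}-1=-\varepsilon\Big(\frac32\cos\theta-2\sin\theta\Big)+\mathcal O(\varepsilon^2).
$$
The first of these functions has mean exactly zero, being the derivative of $\frac12\|\partial X\|^2$. The product of the two has mean $-\varepsilon^2/8+\mathcal O(\varepsilon^3)$. Hence (5.7) gives
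$$
p=\mathcal O(\varepsilon_0),\qquad \bar p(\varepsilon)=\delta\Big(\frac{\varepsilon^2}8+\mathcal O(\varepsilon_0^3)\Big).
$$
In particular $\bar p(\varepsilon_0)>\mu/2$ when $\varepsilon_0$ is small.

For $\varepsilon=0$, the norm of $P$ is constant. Then $\langle\hat w,N\rangle=-c\mu A\|P\|^2-\frac b\mu\|\hat w\|^2<0$, so $\bar p(0)<0$. By continuity we may fix $\varepsilon\in(0,\varepsilon_0)$ with $\bar p(\varepsilon)=\mu/2$.

Define
$$
\hat F(\theta)=\int_0^\infty e^{-2\mu h}p(\theta-h)\,dh .
$$
The function $p-\bar p$ has a primitive of size $\mathcal O(\varepsilon_0)$. An integration by parts therefore gives
$$
\hat F=\frac{\bar p}{2\mu}+\mathcal O(\varepsilon_0)=\frac14+\mathcal O(\varepsilon_0). \tag{5.8}
$$

*Step 3: the objective.* We apply Lemma A.2 on $\theta\ge0$ to
$$
\tilde y=e^{2\mu\theta}Y,\qquad \hat g,\qquad F=e^{2\mu\theta}\hat F .
$$
The curve $\hat g$ is bounded and Lipschitz, and $\partial F=\langle\hat g,\partial\tilde y\rangle$.

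Let $k(h)=\langle\Phi',\Phi'(\cdot-h)\rangle$. This function is continuous and vanishes for $|h|\ge h_1$, for some $h_1>1$. It satisfies $k(h)<k(0)=\frac12$ for $h\ne0$. By (5.5),
$$
\langle\hat g(\theta),Y(\theta+h)\rangle=(1+\delta)k(h)+\mathcal O(\varepsilon_0) \tag{5.9}
$$
uniformly in $\theta$ and $h$. Conditions (b) and (c) follow from (5.8), (5.9) and the boundedness of $Y$.

For condition (a), it suffices to bound from below
$$
D(h)=e^{-2\mu\theta}\Big(F(\theta+h)-F(\theta)-\big\langle\hat g(\theta),\tilde y(\theta+h)-\tilde y(\theta)\big\rangle\Big),
$$
uniformly in $\theta$. Choose $h_0\in(0,1)$, depending only on $\Phi$, such that $\langle\Phi'',\Phi''(\cdot-h)\rangle\ge\frac34$ for $|h|\le h_0$. By (5.5), for small $\varepsilon_0$,
$$
\langle\partial\hat g(\theta_1),N(\theta_2)\rangle\ge\tfrac12\qquad\text{when }|\theta_1-\theta_2|\le h_0 .
$$
Hence, for $|h|\le h_0$,
$$
D(h)=\int_0^he^{2\mu u}\int_0^u\big\langle\partial\hat g(\theta+\tau),N(\theta+u)\big\rangle\,d\tau\,du\ge\frac{h^2}8 .
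$$
For arbitrary $h$, (5.8) and (5.9) give
$$
D(h)=e^{2\mu h}\Big[\frac14-(1+\delta)k(h)+\mathcal O(\varepsilon_0)\Big]+\frac{1+\delta}2-\frac14+\mathcal O(\varepsilon_0).
$$
If $h_0\le|h|\le h_1$, this equals $(1+\delta)(k(0)-k(h))+\mathcal O(\varepsilon_0)$, which is bounded below by a positive constant for small $\varepsilon_0$. If $|h|\ge h_1$, the bracket is positive and $D(h)\ge\frac18$. Thus (a) holds.

Let $\tilde f$ be the function given by Lemma A.2, and set $f=2r\rho\,\tilde f(\cdot/\rho)$. Then $\nabla f(\rho\tilde y)=2r\hat g$, so $z$ solves the system by (5.6). The norms of $X$ and $Y$ are bounded away from zero, and (A.1) shows that $z$ is a runaway trajectory. ■

### 5.3 Excessive damping

**Theorem 5.3** *Let $b>\frac12$, and let $\alpha,\gamma,\beta,\varphi$ satisfy the standing assumptions. There exist a convex function $f$, with $1$-Lipschitz gradient and a unique minimizer, and a trajectory of $(\mathrm{iDRYAD})_b$ such that*
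$$
\limsup_{s\to\infty}s^2\big(f(z(s))-\min f\big)=\limsup_{s\to\infty}s\|\nabla f(z(s))\|=+\infty .
$$

**Proof.** Let $h_\rho$ be the Huber function, which vanishes at $0$ and has derivative $\operatorname{proj}_{[-\rho,\rho]}$. On $\ell^2$ put
$$
f(x)=\sum_{n\ge1}h_{\rho_n}(x_n),\qquad\text{with }\rho_n>0\text{ and }\sum_n\rho_n^2\le r^2.
$$
Then $\|\nabla f\|\le r$, so $T(\nabla f)=\beta\nabla f$ and the coordinates decouple. Start from $z(1)=(2^{-n})_n$ and $\dot z(1)=0$.

Consider the $n$-th coordinate. Drop the index, write $R=2^{-n}$, and assume $\rho\le\min\{R/4,R/\beta\}$. Since $|w|\le\beta\rho$ and $m$ vanishes initially, (2.2) gives $|m|\le\beta\rho$. Thus $|\dot z|\le\beta\rho s$, and
$$
z(\underline s)\ge R/2\qquad\text{at }\underline s=\sqrt{R/(\beta\rho)}\ge1 .
$$

As $b>\frac1{2\alpha}$, we have $|\eta|<1$. So $y'=-bs^2(w+\eta m)>0$ whenever $y\le-\rho$, and therefore $y\ge-\rho$ at all times. Since $z+bs\dot z=y$, the function $s^{1/b}(z+\rho)$ is nondecreasing.

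At $\bar s=\underline s\,(R/(4\rho))^b$ we deduce that $z(\bar s)\ge\rho$. At that time, this coordinate contributes at least $\rho^2/2$ to $f$ and $\rho^2$ to $\|\nabla f\|^2$. Finally,
$$
\bar s^{\,2}\rho^2=\frac{R^{1+2b}}{4^{2b}\beta}\,\rho^{1-2b}\longrightarrow\infty\qquad\text{as }\rho\to0 .
$$
It remains to choose each $\rho_n$ so small that this quantity exceeds $n$. ■

Combining these results gives the announced characterization.

**Corollary 5.1** *Let $\alpha\ge3$, and let $\mathcal H$ be separable and infinite dimensional. Call the system fast if $f(z(s))-\min f=\mathcal O(1/s^2)$ along every trajectory, for every convex $f$ that satisfies the standing assumptions and has a minimizer.*

*(i) Let $\sigma\in[0,1]$. The system is fast for all $\gamma,\beta,r>0$ and all $\varphi$ satisfying $(\mathrm{DF})_r$ and $(\mathrm S)_\sigma$ if and only if*
$$
\frac1{\alpha-1+\sigma(\alpha+1)}\le b\le\frac12 .
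$$

*(ii) Let $\varphi=r\|\cdot\|$, with $\gamma,\beta,r>0$ fixed. The system is fast if $\frac1{\alpha(1+\gamma\beta)^2}\le b\le\frac12$. It is not fast if $b\le\frac{c_0}{\alpha(1+\gamma\beta)^2}$ or $b>\frac12$.*

*On the two intervals where the system is shown to be fast, all the conclusions of Theorem 4.1 hold, in every Hilbert space.*

**Proof.** Since $\sigma_*\ge\sigma$, part (i) follows from Theorems 4.1, 5.1 and 5.3. In part (ii) we may take $\sigma=1$. Then $\sigma_*\ge1$, and
$$
\alpha-1+\sigma_*(\alpha+1)\ge\alpha(1+\sigma_*)\ge\alpha(1+\gamma\beta)^2 .
$$
So (B) holds on the stated interval, and Theorems 4.1, 5.2 and 5.3 give the result. ■

## 6 Conclusion

The fast convergence of (iDRYAD) does not require the exact relation between the two damping coefficients that time scaling and averaging impose. For $\alpha\ge3$ it persists, for general dry friction potentials, on the interval (1.1). In infinite dimension this interval is optimal for each symmetry class when $\gamma$ and $\beta$ are unrestricted. Its two endpoints have different causes. Below the interval, the nonlinear friction law can supply more energy than the damping removes. Above it, the trajectory retains too much memory of its past.

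Some questions are not settled here. For the single potential $r\|\cdot\|$, the lower threshold is found only up to an absolute factor. All our counterexamples are infinite dimensional. For $\alpha<3$ we do not determine the exact range of $b$, and we do not treat nonsmooth objectives or time discretization.

## A Two auxiliary lemmas

**Lemma A.1** *Let $q\in L^1([t_0,\infty))$ be locally absolutely continuous, with $q'\le e$ almost everywhere for some $e\in L^1([t_0,\infty))$. Then $q(t)\to0$ as $t\to\infty$.*

**Proof.** The function $q(t)+\int_t^\infty e$ is nonincreasing, so $q$ has a limit in $[-\infty,\infty)$. Integrability forces this limit to be zero. ■

The next lemma is a variant of the interpolation theorems of [10, 18] that also gives coercivity.

**Lemma A.2** *Let $y,g:[0,\infty)\to\mathcal H$ and $F:[0,\infty)\to\mathbb R$, with $g$ bounded and Lipschitz. Suppose that, for some $\kappa>0$ and all $t,u\ge0$,*

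*(a) $F(t)-F(u)-\langle g(u),y(t)-y(u)\rangle\ge\kappa\min\{1,|t-u|^2\}$;*

*(b) $\langle g(u),y(u)\rangle-F(u)\ge\kappa$;*

*(c) $F(t)\ge\kappa(1+\|y(t)\|)$.*

*Then there is a convex function $f$ with globally Lipschitz gradient such that $\operatorname{argmin}f=\{0\}$, $f(0)=0$, and $\nabla f(y(t))=g(t)$ for all $t\ge0$. Moreover, for $\|x\|$ large enough,*
$$
f(x)\ge\frac\kappa2\|x\|,\qquad\|\nabla f(x)\|\ge\frac\kappa2 . \tag{A.1}
$$

**Proof.** For $\lambda>0$ set $x(t)=y(t)-\lambda g(t)$, and consider the affine functions
$$
\ell_u(x)=F(u)-\frac\lambda2\|g(u)\|^2+\langle g(u),x-x(u)\rangle .
$$
Direct computation gives
$$
\begin{aligned}
\ell_t(x(t))-\ell_u(x(t))&=F(t)-F(u)-\langle g(u),y(t)-y(u)\rangle-\frac\lambda2\|g(t)-g(u)\|^2,\\
\ell_u(0)&=F(u)-\langle g(u),y(u)\rangle+\frac\lambda2\|g(u)\|^2 .
\end{aligned}
$$
Since $g$ is bounded and Lipschitz, (a), (b) and (c) allow us to fix $\lambda$ so small that, for all $t,u\ge0$,
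$$
\ell_t(x(t))\ge\ell_u(x(t)),\qquad \ell_u(0)\le0,\qquad \ell_t(x(t))\ge\kappa\|x(t)\|.
$$

The function $f_0=\max\{\kappa\|\cdot\|,\ \sup_u\ell_u\}$ is therefore finite, convex and Lipschitz. Its only minimizer is $0$, where it vanishes. Also $f_0(x(t))=\ell_t(x(t))$, so $g(t)\in\partial f_0(x(t))$.

Let $f$ be the Moreau envelope of $f_0$ of index $\lambda$. It has the same minimizer and minimum value, and its gradient is $1/\lambda$-Lipschitz. Since $y(t)=x(t)+\lambda g(t)$, we have $\nabla f(y(t))=g(t)$. Finally $f(x)\ge\kappa\|x\|-\lambda\kappa^2/2$, and convexity gives $\|\nabla f(x)\|\,\|x\|\ge f(x)$. This proves (A.1). ■
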